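# LAST-ITERATE COMPLEXITY OF THE STOCHASTIC SUBGRADIENT METHOD FOR QUASI-CONVEX OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the last iterate of the stochastic subgradient method for constrained quasi-convex optimization. The search direction is a random unit vector whose mean is a quasi-subgradient of norm at least $\mu>0$; an example shows that some condition of this kind is needed. Under the Hölder condition of order $p$ at the solution set, a step decay rule brings the last iterate exponentially close to a nearly optimal sublevel set with high probability. If the objective is also Hölder continuous of order $q$, its values converge almost surely, at an explicit rate, for polynomially diminishing stepsizes. For this class, with $\mu\le1/2$ and a small fixed failure probability, we determine the complexity of the last iterate over all predetermined stepsizes. As the accuracy $\varepsilon$ tends to zero, it has order $\varepsilon^{-2/q}$ if $p\le q$, and order $\varepsilon^{-2/p}\log(1/\varepsilon)\log\log(1/\varepsilon)$ if $p>q$. The upper bounds are independent of the dimension, and the lower bound holds in dimension three.

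*2020 Mathematics Subject Classification.* Primary, 65K05, 90C26; Secondary, 62L20, 90C60.

*Key words and phrases.* Stochastic subgradient method; Quasi-convex optimization; Last iterate; Step decay; Lower complexity bound.

## 1. Introduction

Subgradient methods are a basic tool of nonsmooth optimization, and their stochastic versions go back to Ermoliev and Shor; see [5, 21]. The classical guarantees concern the best iterate or an average of the iterates. The former has to be identified from function values, and the latter is analyzed through Jensen's inequality. In practice one usually returns the last iterate.

For convex problems the last iterate is well understood. Shamir and Zhang [20] bounded its error within a logarithmic factor of the optimal rate, and Harvey et al. [7] showed that this factor is present for the standard stepsizes. Jain, Nagaraj and Netrapalli [12] removed it with stepsizes that depend on the horizon, and Kornowski and Shamir [16] proved that such dependence is necessary. Further refinements appear in [2, 17, 24], and Takezawa and Gorbunov [22] treated the deterministic normalized gradient method for convex Hölder smooth functions.

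Less is known for the quasi-convex problem

$$\min\ f(x)\quad\text{s.t.}\quad x\in X,\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ is quasi-convex and continuous, and $X$ is closed and convex. We write $f_*$ for the optimal value and assume that the solution set $X^*$ is nonempty. Exact and inexact subgradient methods for (1.1) were analyzed in [14] and [10]. The complexity bounds of Hu, Li and Yu [9] concern the best iterate, and their rates for the iterates themselves require weak sharp minima. Khachatryan and Lara [13] obtained rates for the iterates under strong quasi-convexity. The stochastic results in [3, 8, 13] concern the best iterate or the limit inferior of the values.

Our starting point is the stochastic subgradient method of Hu, Yu and Li [11], which moves along a random unit vector whose mean is a quasi-subgradient. Under the Hölder condition of order $p$ with modulus $L$, they state that, almost surely, $\liminf f(x_k)\le f_*+L(v/2)^p$ for a constant stepsize $v$ and $\liminf f(x_k)=f_*$ for diminishing stepsizes. They also state convergence of the iterates for square-summable diminishing stepsizes and for a dynamic rule. No rate is given. These statements need an additional hypothesis, because their definition allows the mean direction to vanish (Example 2.3). We therefore assume that the mean has norm at least $\mu>0$.

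In this paper we replace the limit inferior by quantitative bounds for the last iterate, with no function evaluations, no growth condition and no boundedness of $X$. Under the Hölder condition alone, Theorem 3.5 bounds the distance from the last iterate to a nearly optimal sublevel set. To pass to objective values, we assume in addition that $f$ is Hölder continuous of order $q$ with modulus $M$. Theorems 3.3 and 3.8 then give almost sure rates for diminishing stepsizes.

The main result is the exact order of complexity for this class. Let $\operatorname{dist}(x_0,X^*)\le R$, and for $\varepsilon>0$ put

$$s:=\Big(\frac\varepsilon M\Big)^{1/q},\qquad r:=\max\Big\{\Big(\frac\varepsilon L\Big)^{1/p},\,s\Big\},\qquad \Lambda:=1+\log\frac rs.\tag{1.2}$$

Let $T_*$ be the least $T$ for which some deterministic stepsizes guarantee $P(f(x_T)-f_*\ge\varepsilon)\le\delta$ for all problems and directions with these parameters. For $\mu\le1/2$, $\delta\le10^{-4}$ and $r\le R/1000$, Theorems 3.7 and 4.1 give

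$$T_*\asymp\frac{R^2}{\mu^2r^2}\,\Lambda\log\frac\Lambda\delta,\tag{1.3}$$

with constants depending only on $p$ and $q$. For Lipschitz functions ($p=q=1$, $L=M$), the last iterate thus has the same complexity $O(\varepsilon^{-2})$ as in the convex case [12]. For $p>q$, two logarithmic factors appear that no choice of predetermined stepsizes can remove, even when the horizon is known. Letting $M\to\infty$ in (1.3) shows that the Hölder condition alone admits no uniform guarantee for $f(x_T)$. To the best of our knowledge, these are the first last-iterate rates for this method without a growth condition.

The convex proofs apply the subgradient inequality at earlier iterates, whether their values are higher or lower than the current one. A quasi-subgradient says nothing about points with higher values, so we track distances to sublevel sets instead. Several ingredients are borrowed. Geometric step decay is due to Shor [21] and Goffin [6], and it was analyzed for stochastic problems with a growth condition in [4, 23]. Here the role of growth is played by a Slater-type argument in the spirit of Robinson [19]. The use of geometrically shrinking final phases comes from [12].

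The paper is organized as follows. Section 2 contains the definitions and auxiliary lemmas. The upper bounds are proved in section 3, and the lower bound in section 4.

## 2. Notation and preliminary results

We use the Euclidean inner product and norm. The closed ball with center $y$ and radius $\rho$ is $B(y,\rho)$, and $P_Z$ is the projection onto a nonempty closed convex set $Z$. We write $a_+=\max\{a,0\}$, and $\log$ is the natural logarithm. The strict and nonstrict sublevel sets of $f$ are $\operatorname{lev}_{<\alpha}f$ and $\operatorname{lev}_{\le\alpha}f$. They are convex because $f$ is quasi-convex. For $t\ge0$ let

$$X_t:=X\cap\operatorname{lev}_{\le f_*+t}f.$$

This set is nonempty, closed and convex, and $X_0=X^*$.

**Definition 2.1** ([10, 14])**.** The quasi-subdifferential of $f$ at $x$ is

$$\partial f(x):=\{g:\langle g,y-x\rangle\le0\ \text{ for all }y\in\operatorname{lev}_{<f(x)}f\}.$$

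**Definition 2.2.** Let $\mu\in(0,1]$. A random vector $\tilde g$ is a unit noisy quasi-subgradient of $f$ at $x$ with signal $\mu$ if

$$\|\tilde g\|=1,\qquad \mathbf E\tilde g\in\partial f(x),\qquad \|\mathbf E\tilde g\|\ge\mu.$$

The first two requirements are those of [11, Definition 2.2]. The third cannot simply be dropped.

**Example 2.3.** Let $f(x)=\|x\|$ and $X=\mathbb R^2$. For $\mu\in[0,1)$ and $x\neq0$, take

$$\tilde g(x)=\big(\mu x+\zeta\sqrt{1-\mu^2}\,x^\perp\big)/\|x\|,$$

where $x^\perp$ is $x$ rotated by a right angle and $\zeta$ is a fair random sign. This is a unit vector with mean $\mu x/\|x\|\in\partial f(x)$. The iteration $x_{k+1}=x_k-v_k\tilde g(x_k)$ satisfies

$$\|x_{k+1}\|^2=\|x_k\|^2-2\mu v_k\|x_k\|+v_k^2.$$

If $\mu=0$, then $f(x_k)$ increases for all positive stepsizes, contrary to [11, Theorems 3.2, 3.4 and 3.6]. If $\mu>0$, $v_k=v$ and $\|x_0\|=v/(2\mu)$, then $f(x_k)=v/(2\mu)>v/2$ for all $k$. The gap lies in the proof of [11, Lemma 2.4], where an inequality in expectation is applied at a point that depends on $\tilde g$.

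**Definition 2.4.** Let $p,L,M>0$ and $q\in(0,1]$.

(a) $f$ satisfies the Hölder condition of order $p$ with modulus $L$ if $f(x)-f_*\le L\operatorname{dist}^p(x,X^*)$ for all $x\in\mathbb R^n$.

(b) $f$ is Hölder continuous of order $q$ with modulus $M$ if $|f(x)-f(y)|\le M\|x-y\|^q$ for all $x,y\in\mathbb R^n$.

Property (b) implies (a) with $(p,L)=(q,M)$, but (a) may hold with a larger order. For instance, a Lipschitz function with at most quadratic growth from $X^*$ has $p=2$ and $q=1$.

The next lemma is the usual estimate for quasi-subgradients (cf. [14, 15]), applied to the mean direction.

**Lemma 2.5.** *Let $g\in\partial f(x)$ with $\|g\|\ge\mu$, and let $\rho\ge0$. If $B(y,\rho)\subseteq\operatorname{lev}_{<f(x)}f$, then $\langle g,x-y\rangle\ge\mu\rho$.*

*Proof.* Apply Definition 2.1 at the point $y+\rho g/\|g\|$. □

We shall use two ways of finding such a ball near a given point.

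**Lemma 2.6.** *Let $x\in X$.*

*(a) Suppose that $f$ satisfies the Hölder condition. Let $R,r>0$, $\theta\in(0,1]$ and $t=Lr^p$. If $\operatorname{dist}(x,X^*)\le2R$ and $\operatorname{dist}(x,X_t)\le\theta R$, then $y:=(1-\theta)P_{X_t}(x)+\theta P_{X^*}(x)$ belongs to $X$, and*

$$\|x-y\|\le3\theta R,\qquad B(y,\theta r)\subseteq\operatorname{lev}_{\le f_*+t}f.$$

*(b) Suppose that $f$ is Hölder continuous. Then $B(P_{X_t}(x),\rho)\subseteq\operatorname{lev}_{\le f_*+t+M\rho^q}f$ for all $t,\rho\ge0$.*

*Proof.* In (a), we have $\|x-y\|\le(1-\theta)\theta R+2\theta R\le3\theta R$. Every point of $B(y,\theta r)$ is a convex combination of $P_{X_t}(x)$ and a point of $B(P_{X^*}(x),r)$. Both lie in the convex set $\operatorname{lev}_{\le f_*+t}f$. Part (b) is immediate from Definition 2.4(b). □

Recall Azuma's inequality [1]: martingale differences with $|\Delta_k|\le c_k$ satisfy $P(\sum\Delta_k\ge z)\le\exp(-z^2/(2\sum c_k^2))$ for $z>0$. We close the section with a consequence of it.

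**Lemma 2.7.** *Let $Y_k,Z_k\ge0$ be adapted to a filtration $\{\mathcal F_k\}$, and let $v_k>0$ be constants. Suppose that, for $a\le k<b$,*

$$Y_{k+1}\le Y_k-Z_k+\Delta_k+v_k^2,$$

*where $\Delta_k$ is $\mathcal F_{k+1}$-measurable, $\mathbf E\{\Delta_k\mid\mathcal F_k\}=0$ and $|\Delta_k|\le4v_k\sqrt{Y_k}$. Let $D>0$ satisfy $Y_a\le D^2$, and put $Q=\sum_{k=a}^{b-1}v_k^2$. Then*

$$P\Big(\max_{a\le j\le b}\Big(Y_j+\sum_{k=a}^{j-1}Z_k\Big)\ge2D^2\Big)\le2\exp\Big(-\frac{D^2}{256Q}\Big).$$

*Proof.* We may assume $Q\le D^2/2$, since otherwise the bound exceeds one. Let $\nu$ be the first $j$ at which $Y_j+\sum_{k=a}^{j-1}Z_k\ge2D^2$, with $\nu=\infty$ if there is none. The martingale differences $\Delta_k\mathbf 1_{\{k<\nu\}}$ are bounded by $4\sqrt2Dv_k$. On $\{\nu\le b\}$ their sum is at least $2D^2-Y_a-Q\ge D^2/2$. Azuma's inequality gives the result. □

## 3. Stochastic subgradient method and convergence analysis

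We analyze the following form of the method in [11].

**Algorithm 3.1.** Choose $x_0\in X$ and deterministic stepsizes $v_k>0$. At iteration $k$, draw a random unit vector $\tilde g_k$ and set

$$x_{k+1}=P_X(x_k-v_k\tilde g_k).\tag{3.1}$$

Let $\mathcal F_k$ be the history before $\tilde g_k$ is drawn, and put $g_k=\mathbf E\{\tilde g_k\mid\mathcal F_k\}$. We require Definition 2.2 conditionally on $\mathcal F_k$: whenever $x_k\notin X^*$, we have $g_k\in\partial f(x_k)$ and $\|g_k\|\ge\mu$.

This requirement is used only through Lemma 2.5. If every realization of $\tilde g_k$ is itself a unit quasi-subgradient, as in [3] or in the exact method, the conclusion of that lemma holds for $g_k$ with $\mu=1$. All results of this section then hold with $\mu=1$.

We consider the following stepsize rules.

(a) *Constant stepsize rule:* $v_k=v$.

(b) *Diminishing stepsize rule:* $v_k\to0$ and $\sum_kv_k=\infty$.

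(c) *Step decay rule* with parameters $v>0$ and integers $N,m\ge1$:

$$v_k=2^{-j}v\quad\text{for }jN\le k<(j+1)N,\quad j=0,\dots,m-1.$$

Throughout this section we assume that

- $f$ satisfies the Hölder condition of order $p$ with modulus $L$, and $R>0$ satisfies $\operatorname{dist}(x_0,X^*)\le R$.

Hölder continuity is assumed only where it is stated. We begin with the basic inequality.

**Lemma 3.1.** *Let $y\in X$ be $\mathcal F_k$-measurable, and put $\Delta_k(y)=2v_k\langle g_k-\tilde g_k,x_k-y\rangle$. Then $\Delta_k(y)$ has conditional mean zero, $|\Delta_k(y)|\le4v_k\|x_k-y\|$, and*

$$\|x_{k+1}-y\|^2\le\|x_k-y\|^2-2v_k\langle g_k,x_k-y\rangle+\Delta_k(y)+v_k^2.\tag{3.2}$$

*Moreover, for every $t\ge0$,*

$$\operatorname{dist}^2(x_{k+1},X_t)\le\operatorname{dist}^2(x_k,X_t)+\Delta_k(P_{X_t}(x_k))+v_k^2.\tag{3.3}$$

*Proof.* The properties of $\Delta_k(y)$ follow from $\|g_k\|\le\|\tilde g_k\|=1$. Since $P_X$ is nonexpansive, (3.2) follows by expanding $\|x_k-v_k\tilde g_k-y\|^2$. Now take $y=P_{X_t}(x_k)$. Either $y=x_k$, or $f(y)\le f_*+t<f(x_k)$. In both cases $\langle g_k,x_k-y\rangle\ge0$, which gives (3.3). □

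Applying Lemma 2.7 to (3.3) with $t=0$, we obtain, for every $T\ge1$,

$$P\Big(\max_{k\le T}\operatorname{dist}(x_k,X^*)>2R\Big)\le2\exp\Big(-\frac{R^2}{256Q_T}\Big),\qquad Q_T:=\sum_{k<T}v_k^2.\tag{3.4}$$

The next lemma is the main tool. It says that, within a block of iterations, the method enters a sublevel set and then stays close to it.

**Lemma 3.2.** *Let $0\le a<b$, $S=\sum_{k=a}^{b-1}v_k$ and $Q=\sum_{k=a}^{b-1}v_k^2$. Let $t\ge0$, $0<\lambda\le D$ and $\rho\ge D^2/(\mu S)$. Suppose that $E\in\mathcal F_a$, and that $y\in X$ is an $\mathcal F_a$-measurable point such that, on $E$,*

$$\|x_a-y\|\le D,\qquad B(y,\rho)\subseteq\operatorname{lev}_{\le f_*+t}f.$$

*Then*

$$P\big(E\cap\{\operatorname{dist}(x_b,X_t)>\lambda\}\big)\le4\exp\Big(-\frac{\lambda^2}{512Q}\Big).$$

*Proof.* Let $\tau$ be the first $k\ge a$ with $x_k\in X_t$, with $\tau=\infty$ if there is none. On $E\cap\{k<\tau\}$, Lemma 2.5 gives $\langle g_k,x_k-y\rangle\ge\mu\rho$. By (3.2), Lemma 2.7 applies to

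$$Y_k=\mathbf 1_E\|x_{\min\{k,\tau\}}-y\|^2,\qquad Z_k=2\mu\rho v_k\mathbf 1_{E\cap\{k<\tau\}},\qquad \Delta_k=\Delta_k(y)\mathbf 1_{E\cap\{k<\tau\}}.$$

On $E\cap\{\tau\ge b\}$ we have $\sum_{k=a}^{b-1}Z_k=2\mu\rho S\ge2D^2$. Hence this event has probability at most $2\exp(-D^2/(256Q))$.

Next take $Y_k=\mathbf 1_{\{\tau\le k\}}\operatorname{dist}^2(x_k,X_t)$ and $Z_k=0$. This process vanishes up to and including time $\tau$, and it obeys (3.3) from then on. Lemma 2.7, with $\lambda/\sqrt2$ in place of $D$, shows that

$$P\big(\tau<b,\ \operatorname{dist}(x_b,X_t)>\lambda\big)\le2\exp\big(-\lambda^2/(512Q)\big).$$

Adding the two estimates completes the proof. □

We first treat rules (a) and (b).

**Theorem 3.3.** *Suppose that $f$ is Hölder continuous of order $q$ with modulus $M$. Let $T\ge4$, $\delta\in(0,1)$ and $\ell=512\log(4T/\delta)$. If $v\le v_k\le2v$ for $T/2\le k<T$, then with probability at least $1-\delta$,*

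$$f(x_T)-f_*\le L\Big(\frac{32(R^2+\ell Q_T)}{\mu Tv}\Big)^p+M\Big(\frac{8\ell v}\mu\Big)^q\log_2T.\tag{3.5}$$

*In particular, if $v_k=c(k+1)^{-\gamma}$ with $c>0$ and $0<\gamma<1$, then almost surely*

$$f(x_k)-f_*=O\big(k^{-p\min\{\gamma,1-\gamma\}}\log^{2p}k+k^{-q\gamma}\log^{1+q}k\big).\tag{3.6}$$

*Proof.* Let $J\ge1$ be the largest integer with $2^J\le T/2$, and put $a_j=T-2^{J-j}$ for $0\le j\le J$. For $j<J$, the block $[a_j,a_{j+1})$ has $n_j=2^{J-j-1}$ steps. Their sum is at least $n_jv$, and the sum of their squares is at most $4n_jv^2$. Set

$$\bar R^2=R^2+\ell Q_T,\quad \rho_0=\frac{32\bar R^2}{\mu Tv},\quad \rho=\frac{8\ell v}\mu,\quad \lambda_j=2v\sqrt{\ell n_j},\quad t_j=L\rho_0^p+jM\rho^q.$$

By (3.4) with $\bar R$ in place of $R$, we have $\operatorname{dist}(x_{a_0},X^*)\le2\bar R$ except with probability $2e^{-\ell/512}$.

We apply Lemma 3.2 to each block in turn, with $\lambda=\lambda_j$ and $t=t_j$. For $j=0$, take $y=P_{X^*}(x_{a_0})$, $D=2\bar R$ and radius $\rho_0$. The hypotheses hold by the Hölder condition, because $n_0>T/8$ and $\lambda_0^2\le4\ell Q_T$. For $j\ge1$, on the event $\operatorname{dist}(x_{a_j},X_{t_{j-1}})\le\lambda_{j-1}$, take $y=P_{X_{t_{j-1}}}(x_{a_j})$, $D=\lambda_{j-1}$ and radius $\rho$. The hypotheses hold by Lemma 2.6(b), because $D^2=8\ell n_jv^2$.

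Each block fails with probability at most $4e^{-\ell/512}$. The total failure probability is therefore at most $(4J+2)\delta/(4T)\le\delta$. If no failure occurs, then, since $a_J=T-1$,

$$\operatorname{dist}(x_T,X_{t_{J-1}})\le2v\sqrt\ell+2v\le\rho.$$

Thus $f(x_T)-f_*\le L\rho_0^p+JM\rho^q$, which gives (3.5).

For (3.6), take $v=cT^{-\gamma}$ and $\delta=T^{-2}$. Note that $Q_T=O(T^{(1-2\gamma)_+}\log T)$, and apply the Borel–Cantelli lemma. □

**Remark 3.4.** For Hölder continuous objectives, (3.5) and (3.6) are every-iterate counterparts of the limit inferior statements in [11, Theorems 3.2 and 3.4]. In particular, $f(x_k)\to f_*$ almost surely also when $\gamma\le1/2$. In that range the stepsizes are not square summable, and $X^*$ is allowed to be unbounded.

The next theorem needs no modulus of continuity.

**Theorem 3.5.** *Let $\{x_k\}$ be generated by Algorithm 3.1 with the step decay rule, and put $r_0=9R^2/(\mu Nv)$. Then*

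$$\operatorname{dist}(x_{mN},X_{Lr_0^p})\le2^{-m}R$$

*with probability at least $1-6m\exp\big(-R^2/(2048Nv^2)\big)$.*

*Proof.* Write $t=Lr_0^p$ and $\eta=\exp(-R^2/(2048Nv^2))$. Since $Q_{mN}\le\frac43Nv^2$, (3.4) shows that $\operatorname{dist}(x_k,X^*)\le2R$ for all $k\le mN$, except with probability $2\eta$. For $0\le j<m$, put $\theta=2^{-j}$ and

$$E_j=\{\operatorname{dist}(x_{jN},X^*)\le2R,\ \operatorname{dist}(x_{jN},X_t)\le\theta R\}.$$

The event $E_0$ is certain. On $E_j$, Lemma 2.6(a) provides a point $y$ as in Lemma 3.2, with $D=3\theta R$ and $\rho=\theta r_0$. The block $[jN,(j+1)N)$ has $S=\theta Nv$ and $Q=\theta^2Nv^2$, so that $\rho=D^2/(\mu S)$. Taking $\lambda=\theta R/2$, we get

$$P\big(E_j\cap\{\operatorname{dist}(x_{(j+1)N},X_t)>2^{-j-1}R\}\big)\le4\eta.$$

The total failure probability is at most $(4m+2)\eta\le6m\eta$. □

**Remark 3.6.** The level $Lr_0^p$ does not rise from one phase to the next. The reason is that the distance $D$ and the radius $\rho$ shrink by the same factor. Consequently, any modulus of continuity enters the iteration count only through a logarithm: if $f$ varies by at most $\varepsilon$ over distances up to $d<R$, then $m=\lceil\log_2(R/d)\rceil$ phases give $f(x_{mN})-f_*\le Lr_0^p+\varepsilon$ with the stated probability.

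Under Hölder continuity, the later phases can be shortened. This yields the upper bound in (1.3).

**Theorem 3.7.** *Suppose that $f$ is Hölder continuous of order $q$ with modulus $M$. Let $\varepsilon>0$ and $\delta\in(0,1/2]$, define $s,r,\Lambda$ by (1.2), and assume $r\le R$. There are stepsizes $v_0,\dots,v_{T-1}$, depending only on $p,L,q,M,\mu,R,\varepsilon,\delta$, such that*

$$T\le C\,\frac{R^2}{\mu^2r^2}\,\Lambda\log\frac\Lambda\delta\qquad\text{and}\qquad P\big(f(x_T)-f_*\ge\varepsilon\big)\le\delta,$$

*where $C$ depends only on $p$ and $q$.*

*Proof.* If $r=s$, we replace $(p,L)$ by $(q,M)$. Thus we may assume $Lr^p=\varepsilon$. Put

$$r_0=2^{-1/p}r,\qquad s_0=\Big(\frac{1-2^{-q/2}}8\Big)^{1/q}s,\qquad m=\Big\lceil\log_2\frac r{s_0}\Big\rceil.$$

Then $m\ge1$ and $m=O(\Lambda)$.

*First stage.* Use the step decay rule with

$$\ell=2048\log\frac{12m}\delta,\qquad N=\Big\lceil\frac{81\ell R^2}{\mu^2r_0^2}\Big\rceil,\qquad v=\frac{9R^2}{\mu Nr_0}.$$

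Then $R^2/(Nv^2)\ge\ell$. By Theorem 3.5, with probability at least $1-\delta/2$,

$$\operatorname{dist}(x_{mN},X_{\varepsilon/2})\le D_0:=2^{-m}R\le Rs_0/r.$$

The length $mN$ of this stage is within the claimed bound.

*Second stage.* Define

$$D_i=2^{-i}D_0,\qquad \rho_i=2^{-i/2}s_0,\qquad t_0=\varepsilon/2,\qquad t_{i+1}=t_i+M\rho_i^q.$$

By the choice of $s_0$, we have $M\sum_{i\ge0}\rho_i^q=\varepsilon/8$. Let $I$ be the least $i\ge0$ with $D_i\le s_0$. For $i=0,\dots,I-1$, perform $N_i$ steps of size $D_i^2/(\mu\rho_iN_i)$, where

$$N_i=\Big\lceil\frac{\ell_iD_i^2}{\mu^2\rho_i^2}\Big\rceil,\qquad \ell_i=2048\log\frac{2^{i+4}}\delta.$$

This block has $S=D_i^2/(\mu\rho_i)$ and $Q\le D_i^2/\ell_i$. If it starts within $D_i$ of $X_{t_i}$, then Lemmas 2.6(b) and 3.2 show that it ends within $D_{i+1}$ of $X_{t_{i+1}}$, except with probability $4e^{-\ell_i/2048}=2^{-i-2}\delta$. These probabilities sum to at most $\delta/2$. If neither stage fails, then

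$$f(x_T)-f_*\le t_I+Ms_0^q\le\frac\varepsilon2+\frac\varepsilon8+\frac\varepsilon8<\varepsilon.$$

Finally, $D_i>s_0\ge\rho_i$ for $i<I$. Hence

$$N_i\le\frac{2\ell_iD_i^2}{\mu^2\rho_i^2}\le2^{1-i}\ell_i\frac{R^2}{\mu^2r^2},$$

and the second stage has length $O(R^2\mu^{-2}r^{-2}\log(1/\delta))$. □

The stepsizes in Theorem 3.7 depend on the problem parameters. The following rule does not.

**Theorem 3.8.** *Fix $\sigma>1$. For $i=1,2,\dots$ in succession, run the step decay rule with*

$$N=2^i,\qquad m=m_i:=\lceil i^\sigma\rceil,\qquad v=(2^im_i)^{-1/2},$$

*each run starting from the last iterate of the previous one. Let $T_i$ be the total number of steps after run $i$. These stepsizes are diminishing and square summable. If $f$ is Hölder continuous of any order, then almost surely*

$$f(x_{T_i})-f_*=O\big(T_i^{-p/2}\log^{\sigma p}T_i\big).$$

*Proof.* In run $i$ the stepsizes sum to at least $(2^i/m_i)^{1/2}$, and their squares sum to at most $4/(3m_i)$. This proves the first assertion. Letting $T\to\infty$ and then $R\to\infty$ in (3.4), we see that $\sup_k\operatorname{dist}(x_k,X^*)<\infty$ almost surely.

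Fix an integer $R\ge1$ and put $T_0=0$. Apply Theorem 3.5 to run $i$, conditionally on $\mathcal F_{T_{i-1}}$, on the event $\operatorname{dist}(x_{T_{i-1}},X^*)\le R$. The failure probabilities are at most $6m_i\exp(-R^2m_i/2048)$, and these are summable. By the Borel–Cantelli lemma, almost surely on $\{\sup_k\operatorname{dist}(x_k,X^*)\le R\}$ we have, for all large $i$,

$$f(x_{T_i})-f_*\le L\Big(\frac{9R^2}\mu\sqrt{\frac{m_i}{2^i}}\Big)^p+M(2^{-m_i}R)^q.$$

Here $2^im_i\le T_i\le2^{i+1}m_i$, so $m_i\asymp\log^\sigma T_i$. The first term has the claimed order, and the second decays faster than every power of $T_i$. Taking the union over $R$ finishes the proof. □

## 4. Lower bound for predetermined stepsizes

This section shows that Theorem 3.7 has the best possible order in all its parameters. In the hard example, the mean direction keeps pushing the iterates toward a steep rise of $f$. At every scale of the remaining stepsizes, the noise has an independent chance to carry them too far to return.

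**Theorem 4.1.** *Let $p,L,M,R,\varepsilon>0$, $q\in(0,1]$, $\mu\in(0,1/2]$ and $\delta\in(0,10^{-4}]$. Define $s,r,\Lambda$ by (1.2), and assume $r\le R/1000$. Suppose that the deterministic stepsizes $v_0,\dots,v_{T-1}>0$ guarantee*

$$P\big(f(x_T)-f_*\ge\varepsilon\big)\le\delta$$

*for every problem (1.1) in $\mathbb R^3$ satisfying both parts of Definition 2.4, every $x_0\in X$ with $\operatorname{dist}(x_0,X^*)\le R$, and all unit noisy quasi-subgradients with signal $\mu$ whose distribution depends only on the current point. Then*

$$T\ge c\,\frac{R^2}{\mu^2r^2}\,\Lambda\log\frac\Lambda\delta,$$

*where $c>0$ is an absolute constant.*

*Proof.* Put $S_k=\sum_{i=k}^{T-1}v_i$, with $S_T=0$, and

$$A=\frac R5,\qquad \alpha=\frac{2r}A,\qquad \beta=\mu\alpha,\qquad \theta=\frac{2s}\alpha=\frac{As}r.$$

Then $\alpha\le1/100$, $\beta\le1/200$ and $\theta\le A$. Fix $\alpha_0\in(0,\alpha]$ with $\alpha_0S_0\le A/2$.

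*Step 1. The problem.* Write $x=(z,y)=(u,w,y)$, and let $X=\{y=0\}$, $z^*=(-A,0)$ and $x^*=(z^*,0)$. Define the convex functions

$$\Phi(z)=\max\Big\{w-A+|u|,\ \tfrac14\|z-z^*\|\Big\},\qquad \phi(x)=\Phi(z)+\frac{y_+}{\alpha_0}.$$

The function $\Phi$ is nonnegative and vanishes only at $z^*$. Let $f=\max\{f_1,f_2\}$, where $\kappa>0$ and

$$f_1(x)=\kappa\min\{\phi(x),1\}^{\max\{p,1\}},\qquad f_2(x)=\min\Big\{\varepsilon,\ M\Big(\frac{(\alpha u+y)_+}{\sqrt{1+\alpha^2}}\Big)^q\Big\}.$$

Each $f_i$ is a nondecreasing continuous function of a convex function. Hence $f$ is quasi-convex and continuous, with $f_*=0$ and $X^*=\{x^*\}$.

The function $f_1/\kappa$ is bounded and Lipschitz, and it is at most a constant multiple of $\|x-x^*\|^p$. We fix $\kappa$ so small that $f_1$ satisfies both bounds of Definition 2.4. The function $f_2$ is Hölder continuous of order $q$ with modulus $M$. It vanishes on $B(x^*,r)$, where $\alpha u+y\le-2r+r\sqrt{1+\alpha^2}\le0$, and elsewhere $f_2\le\varepsilon\le Lr^p\le L\|x-x^*\|^p$. Thus $f$ satisfies both parts of Definition 2.4. Moreover,

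$$x\in X,\ u\ge\theta\quad\Longrightarrow\quad f(x)-f_*\ge\varepsilon.\tag{4.1}$$

*Step 2. The directions.* Let $h(z)=(\operatorname{sgn}u,1)$, with $\operatorname{sgn}0=0$, wherever the first term of $\Phi$ attains the maximum. Elsewhere let $h(z)$ be the gradient of the second term. Then $h(z)$ is a convex subgradient of $\Phi$ with both coordinates in $[-1,1]$. On the strip $2A\le w\le3A$ we have

$$w-A+|u|\ge A+|u|\ge\tfrac14\|z-z^*\|,$$

so $h(z)=(\operatorname{sgn}u,1)$ there.

Let $x\in X$. For $\lambda\ge\alpha_0$, the vector $(h(z),1/\lambda)$ is a convex subgradient of $\phi$ at $x$. Therefore $(\lambda h(z),1)\in\partial f(x)$ if $f_1(x)\ge f_2(x)$. If instead $f_2(x)>f_1(x)$, then $u>0$ and $(\alpha,0,1)\in\partial f(x)$.

For an index $b$ to be chosen below, put

$$w_b=3A-\mu\alpha_0(S_0-S_b)\in[5A/2,3A],\qquad H=\{(0,w,0):w_b<w\le3A\}.$$

Define $e=(e_1,e_2)$ on $X$ by

$$e(x)=\begin{cases}(0,\mu\alpha_0),&x\in H,\\ (\beta,0),&f_2(x)>f_1(x),\\ \beta h(z),&\text{otherwise.}\end{cases}$$

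In each case $(e(x),\mu)\in\partial f(x)$ and $|e_1|,|e_2|\le\beta$.

Let $\zeta_k$ be independent fair signs. The first two coordinates of $\tilde g_k$ are $e(x_k)$ if $x_k\in H$, and $e(x_k)-(\zeta_k/2,0)$ otherwise. This planar vector has norm below $3/4$. The third coordinate is given the absolute value that makes $\|\tilde g_k\|=1$, which exceeds $1/2\ge\mu$. Its sign is drawn so that its conditional mean is $\mu$. Then $\tilde g_k$ has mean $(e(x_k),\mu)$, so it is a unit noisy quasi-subgradient with signal $\mu$. The projection in (3.1) deletes the third coordinate.

From $x_0=(0,3A,0)$, which is within $R$ of $x^*$, the iterates stay in $H$ before time $b$ and reach $x_b=(0,w_b,0)$. In each case below we check that $x_k\notin H$ for $k\ge b$. This gives

$$|u_T-u_k-W_k|\le\beta S_k\quad(b\le k\le T),\qquad W_k:=\frac12\sum_{i=k}^{T-1}v_i\zeta_i.\tag{4.2}$$

Each $W_k$ is symmetric and independent of $\mathcal F_k$.

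*Step 3. Two necessary conditions on the stepsizes.* First, we have

$$\beta S_0>A/2.\tag{4.3}$$

Otherwise take $b=0$, so that $H$ is empty, and start instead from $(2A,3A,0)$, which is also within $R$ of $x^*$. With probability at least $1/2$ we have $W_0\ge0$. Then (4.2) gives $u_T\ge3A/2\ge\theta$, and (4.1) contradicts the hypothesis.

Second, we have

$$S_{k+1}\ge S_k/2\quad\text{whenever }\beta S_k\ge\theta/8.\tag{4.4}$$

Otherwise choose $b$ with $\beta S_b\ge\theta/8$ and $v_b>S_b/2$, and start from $(0,3A,0)$. Step $b$ lowers $w$ by $\beta v_b$, and all later steps together change it by at most $\beta S_{b+1}<\beta v_b$. So the iterates do not return to $H$. With probability at least $1/4$, we have $\zeta_b=1$ and $W_{b+1}\ge0$. Then (4.2) gives

$$u_T\ge(1/4-\beta)S_b\ge8\beta S_b\ge\theta,$$

which is again a contradiction.

*Step 4. A constraint on the noise.* Start from $(0,3A,0)$, and let $b$ be the least index with $\beta S_b\le A/2$. By (4.3) and (4.4), $\beta S_b>A/4$. On the strip $2A\le w\le3A$, outside $H$, we have $e_1=\beta\operatorname{sgn}u$ and $0\le e_2\le\beta$. By induction, $2A\le w_k\le w_b$ for all $k\ge b$. Hence the iterates do not return to $H$, and

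$$u_b=0,\qquad u_{k+1}=u_k-\beta v_k\operatorname{sgn}u_k+\tfrac12v_k\zeta_k\quad(b\le k<T).$$

In particular $u_T$ is symmetric, so (4.1) and the hypothesis give $P(|u_T|\ge\theta)\le2\delta$.

Let $\tau$ be the first $k\in[b,T]$ with $|u_k|\ge\beta S_k+\theta$, with $\tau=\infty$ if there is none. On $\{\tau=k\}$, the conditional probability of $u_kW_k\ge0$ given $\mathcal F_k$ is at least $1/2$. In that case $|u_T|\ge\theta$ by (4.2). Therefore $P(\tau<\infty)\le4\delta$. On $\{\tau=\infty\}$, (4.2) yields

$$|W_k|<2\beta S_k+2\theta\qquad\text{for all }b\le k\le T.\tag{4.5}$$

*Step 5. Independent blocks.* Let $J=1+\lfloor\log_4(r/s)\rfloor$ and $k_0=b$. Let $k_{j+1}$ be the least $k$ with $S_k\le S_{k_j}/2$. We claim that

$$\beta S_{k_j}>4^{-j-1}A\ge\theta/4\qquad(0\le j<J).$$

The second inequality follows from the definition of $J$, and the first holds for $j=0$. If it holds for some $j<J$, then $\beta S_{k_{j+1}-1}>\beta S_{k_j}/2>\theta/8$. By (4.4), $S_{k_{j+1}}>S_{k_j}/4$, which proves the claim.

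For $0\le j<J$, let $I_j=\{k_j,\dots,k_{j+1}-1\}$, and consider the independent events

$$F_j=\Big\{\sum_{k\in I_j}v_k\zeta_k\ge80\beta\sum_{k\in I_j}v_k\Big\}.$$

Since $\sum_{k\in I_j}v_k\ge S_{k_j}/2$, inequality (4.5) implies

$$\sum_{k\in I_j}v_k\zeta_k=2(W_{k_j}-W_{k_{j+1}})<8\beta S_{k_j}+8\theta<40\beta S_{k_j}\le80\beta\sum_{k\in I_j}v_k.$$

Thus $P(\bigcup_jF_j)\le4\delta$. By independence,

$$\sum_{j<J}P(F_j)\le-\log(1-4\delta)\le8\delta.\tag{4.6}$$

To bound $P(F_j)$ from below, we use a grouping argument as in Montgomery-Smith [18]. Put $N_0=\lfloor(160\beta)^{-2}\rfloor\ge1$, and split $I_j$ into $\lceil|I_j|/N_0\rceil$ groups of at most $N_0$ indices. For a group $G$, the sum $V=\sum_{k\in G}v_k\zeta_k$ satisfies $\mathbf EV^4\le3(\mathbf EV^2)^2$. The Paley–Zygmund inequality gives $P(V^2\ge\frac14\mathbf EV^2)\ge3/16$. By symmetry and the Cauchy–Schwarz inequality, with probability at least $3/32$,

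$$V\ge\frac12\Big(\sum_{k\in G}v_k^2\Big)^{1/2}\ge\frac1{2\sqrt{N_0}}\sum_{k\in G}v_k\ge80\beta\sum_{k\in G}v_k.$$

The groups are independent, so $P(F_j)\ge(3/32)^{1+|I_j|/N_0}$. Since $\sum_j|I_j|\le T$, Jensen's inequality and (4.6) give

$$J\,(3/32)^{1+T/(JN_0)}\le8\delta.$$

As $\delta\le10^{-4}$, it follows that

$$T\ge\frac{JN_0}{\log(32/3)}\log\frac{3J}{256\delta}\ge\frac{JN_0}{2\log(32/3)}\log\frac J\delta.$$

It remains to note that $J\ge\Lambda/3$, that $\log(J/\delta)\ge\frac12\log(\Lambda/\delta)$, and that $N_0\ge\frac12R^2/(1600\mu r)^2$. □

**Remark 4.2.** Theorems 3.7 and 4.1 together prove (1.3). With the other parameters fixed, $\mu\le1/2$ and $\delta\le10^{-4}$, we obtain as $\varepsilon\to0$

$$T_*\asymp\begin{cases}\varepsilon^{-2/q},&p\le q,\\[2pt] \varepsilon^{-2/p}\log\dfrac1\varepsilon\,\log\log\dfrac1\varepsilon,&p>q.\end{cases}$$

If instead $\varepsilon<L(R/1000)^p$ is fixed and $M\to\infty$, then $T_*\to\infty$. So the distance bound of Theorem 3.5 cannot be turned into a uniform bound on $f(x_T)$ without a modulus of continuity.

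The lower bound concerns the last iterate with predetermined stepsizes. It does not cover other outputs, or adaptive rules such as the dynamic rule of [11], which uses function values and $f_*$.
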